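# Probe and Dig: Order-Optimal Collaborative Exploration of Graphs with Communication Only at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $k$ robots must traverse every edge of an unknown graph and return to its origin. Cosson, Massoulié and Viennot showed that $2n/k+O(D^2\log k)$ rounds suffice on trees with $n$ nodes and depth $D$. Their bound holds even if the robots talk to a planner only at the root, provided that the other nodes keep records of port usage. We determine what is possible without such records, and on arbitrary graphs. In our model, nodes have identifiers, robots have unbounded memory, and robots can neither communicate nor leave marks away from the origin. For connected undirected graphs with $m$ edges and radius $D$, we prove that the optimal worst-case exploration time is
$$\Theta\Big(\min_{1\le \ell\le D}\Big\{\frac{m}{k^{1/\ell}}+\frac{D^2}{\ell}\Big\}\Big)$$
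for all $m$, $D$ and $k$. The upper bound is deterministic, and the lower bound holds for randomized algorithms on trees. In particular, every such graph can be explored in $O(m/k+D^2)$ rounds with $O(D)$ meetings of the team. When $m\le D^2/\log k$, the whole team gains only a constant factor over a single robot in the worst case. We also study limits on the number of communications, and adversarial break-downs.

## 1 Introduction

**Problem setting.** In collaborative exploration, introduced for trees in [13], $k$ robots start at a node of an unknown connected undirected graph, called the *origin*. In each round, each robot may cross one edge. The team must traverse all $m\geq 1$ edges and stop at the origin. The *radius* $D$ is the largest distance from the origin to a node.

Nodes have distinct identifiers, and the edges at each node are numbered by *ports*. A robot that enters a node learns its identifier, its degree and the entry port. Robots know $k$ and their own index, and have unbounded memory and computing power.

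We study the *origin-only* model. Robots at the origin may exchange any information with each other and with a planner located there. Everywhere else, a robot cannot send messages, mark nodes, detect other robots, or tell whether another robot has passed by. This describes a team that works out of reach of its base. It is the restricted communication model of [8, Section 4.1], with no state kept at the nodes and with no limit on the robots' memory.

**Main results.** For integers $m\ge D\ge1$ and $k\ge 1$, let
$$F(m,D,k)=\min_{\ell\in\{1,\dots,D\}}\Big\{\frac{m}{k^{1/\ell}}+\frac{D^2}{\ell}\Big\}.$$
We show that the optimal worst-case runtime in the origin-only model is $\Theta(F(m,D,k))$. A deterministic algorithm that knows neither $m$ nor $D$ attains this bound on all graphs (Theorem 1). No randomized algorithm beats it by more than a constant factor, even on trees with $m$ and $D$ known (Theorem 3). Table 1 gives the three regimes.

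| Number of edges | Optimal worst-case runtime |
|---|---|
| $m\le D^2/\log k$ | $\Theta(m)$ |
| $D^2/\log k\le m\le kD^2$ | $\Theta\big(D+\frac{D^2}{\log k}\big(1+\log\frac{m\log k}{D^2}\big)\big)$ |
| $m\ge kD^2$ | $\Theta(m/k)$ |

*Table 1: Exploration in the origin-only model, for $k\ge2$. See Appendix A.*

The central case is $\ell=1$, where the runtime is
$$O\big(m/k+D^2\big).$$
Thus a linear speed-up is available on every graph, up to an additive term independent of $k$, with no coordination in the field. This bound is tight whenever $m\ge k^{\epsilon}D^2$ for a fixed $\epsilon>0$.

The difficulty comes from cycles. Robots sent to distant parts of the known map may all enter the same unknown region and repeat each other's work without noticing. Our algorithm, *Probe-and-Dig*, allows this to happen and makes use of it. Overlapping searches reveal shortcuts, and shortcuts make the remaining unexplored edges cheaper to reach. Lemma 2 shows that, for a suitable search rule, this gain always compensates for the duplicated work.

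We give two extensions. If the team may communicate only $q\le D$ times and knows $D$, the best speed-up on graphs with sufficiently many edges is $k^{\Theta((q+1)/D)}$, up to constant factors. If an adversary can block robots, $O(m+kD^2\log k)$ moves in total suffice to traverse all edges, for $k\geq 2$.

**Useful context and related works.** On trees with $n$ nodes, Fraigniaud, Gąsieniec, Kowalski and Pelc [13] obtained $O(n/\log k+D)$ rounds using whiteboards at the nodes. They also proved that the competitive ratio is $\Omega(k)$ without any communication. Theorem 3 extends this lower bound to randomized robots that communicate freely at the origin.

Brass et al. [2] gave a guarantee of the form $2n/k+f(k,D)$. The Breadth-First Depth-Next algorithm (BFDN) of Cosson, Massoulié and Viennot [8], our starting point, reduced $f$ to $O(D^2\log k)$. Cosson and Massoulié later obtained $f=O(2^kD)$ with whiteboards [6] and $f=O(D\log^2k)$ with unrestricted communication [7].

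General graphs are less well understood, as noted in [7]. A tree algorithm can be run on a spanning tree discovered along the way, but that tree may be much deeper than $D$. Brass, Vigan and Xu [3] obtain $2m/k+O(n\log k)$ rounds, which gives no speed-up on sparse graphs. Dereniowski et al. [9] visit all nodes in $O(D)$ rounds with $k\ge Dn^{1+\epsilon}$ robots. Cosson [4] explores any graph in $m$ rounds with two robots. BFDN extends to graphs if each robot is told its true distance to the origin [8, Section 4.3]. All of these algorithms use communication or marks away from the origin.

Compared with [8], we remove the distance oracle, the records at the nodes and the factor $\log k$. In exchange, our leading constant is larger than 2 and our robots carry the whole map. Our lower bound does not apply to models with records at the nodes. However, Disser et al. [10] showed that deterministic exploration of trees can require $\Omega(D^2)$ rounds when $k=n$, even with unrestricted communication. So no model of communication admits a deterministic guarantee of $O(m/k)+o(D^2)$ uniformly in $k$.

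Several ingredients are borrowed. Splitting an Euler tour among robots is the standard offline method [12]. Alternating breadth-first and depth-first behaviour follows [8]. Storing the frontier in connected pieces and serving nearby pieces first comes from single-robot piecemeal exploration [1], and specifically from Duncan, Kobourov and Kumar [11]. The lower bound follows a hidden chain one communication at a time, as in pointer chasing [14]. The main new ingredient is Lemma 2.

**Structure of paper.** Section 2 presents the algorithm and its analysis. Section 3 proves the lemma on overlapping searches. Section 4 proves the lower bound, and Section 5 gives the extensions.

**Notations.** We write $\log$ for the natural logarithm and $[a]=\{1,\dots,a\}$. The *depth* $\delta(v)$ is the distance from the origin to $v$ in the graph $G=(V,E)$, and $\delta_H(v)$ is that distance in a subgraph $H$. We write $|H|$ for the number of edges of $H$ and $|W|$ for the length of a walk $W$. For $A\subseteq V$, let $\mathrm{vol}(A)=\sum_{v\in A}\deg v$. Implicit constants are absolute unless stated otherwise.

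## 2 The Probe-and-Dig algorithm

The algorithm has an integer parameter $\ell\ge1$ and is denoted $\mathtt{PD}_\ell$. It does not use the values of $m$ and $D$.

**Theorem 1.** *Consider the origin-only model on a graph with $m$ edges and radius $D$.*

1. *If $1\le\ell\le D$ and $k\ge2^\ell$, then $\mathtt{PD}_\ell$ explores the graph in $O(m/k^{1/\ell}+D^2/\ell)$ rounds. The robots communicate only during at most $4D/\ell$ meetings of the whole team.*
2. *For every $k\ge1$, a deterministic algorithm that knows neither $m$ nor $D$ explores the graph in $O(F(m,D,k))$ rounds.*

If $k<2^\ell$, the bound in part 1 is met by one robot running depth-first search, which takes $2m$ rounds.

**The map.** The *map* $H$ consists of the origin and the edges reported so far, with their ports and the identifiers and degrees of their endpoints. A node of $H$ is *closed* if all its edges are in $H$, and *open* otherwise. The map changes only at *meetings*, which take place at the origin once all robots have finished their current assignments.

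**Segments.** Let $K$ be a connected subgraph containing the origin, and let $b\geq1$ be an integer. Take a closed walk from the origin that crosses each edge of $K$ twice. Split it into at most $2|K|/b+1$ consecutive walks of length at most $b$. We call these walks *segments* and denote their collection by $\mathtt{Cut}(K,b)$. They cover all nodes of $K$. The algorithm keeps a *stock* $\mathcal S$ of segments that covers all open nodes.

**Phases.** Each phase has two steps. *Probing* closes the next $\ell$ layers of the graph. *Digging* replaces the segments just used by new ones, whose total length is bounded in terms of newly found edges. All ties are broken by a fixed rule shared by the robots.

> **Algorithm 1: $\mathtt{PD}_\ell$**
>
> Initially, $H$ is the origin alone and $\mathcal S$ contains the walk of length zero at the origin. For $t=1,2,\dots$, while $H$ has an open node, run the following phase with $d=(t-1)\ell$ and $b=b_t=t\ell$.
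>
> 1. Let $A$ be the set of open nodes $v$ with $\delta_H(v)<b$. If $A$ is empty, skip the phase.
> 2. *Select* the segments of $\mathcal S$ that meet $A$, and remove them from $\mathcal S$.
> 3. Let $W$ be the following closed walk. For each selected segment in turn, it goes from the origin to the start of the segment by a shortest path in $H$, follows the segment, and retraces its steps.
> 4. **Probing.** Run $\mathtt{Probe}(W,A,d)$. Meet, and add the probed edges to $H$.
> 5. Let $J$ be the union of $W$ and the probed edges. Turn each segment of $\mathtt{Cut}(J,b)$ into a *route* by prepending a shortest path in $H$ from the origin.
> 6. **Digging.** Share the routes evenly among the robots, and run $\mathtt{Trip}(R)$ for each route $R$. Meet, and add the new edges to $H$.
> 7. Let $K$ be the subgraph given by Lemma 2 for these trips. Add $\mathtt{Cut}(K,b)$ to $\mathcal S$.

**Probing.** Let $a=\lfloor k^{1/\ell}\rfloor\ge2$. Each code $(c_1,\dots,c_\ell)\in[a]^\ell$ is given to a different robot, and the other robots wait. A *probe* consists of crossing an edge and coming straight back.

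> **Procedure $\mathtt{Probe}(W,A,d)$, for the robot with code $(c_1,\dots,c_\ell)$**
>
> Set $W_0=W$ and $A_0=A$. For $i=1,\dots,\ell$:
>
> 1. At the first occurrence in $W_{i-1}$ of each node of $A_{i-1}$, insert one probe for each of its ports. This gives a plan of length $\lambda=|W_{i-1}|+2\,\mathrm{vol}(A_{i-1})$.
> 2. Split the plan into $a$ consecutive blocks of length at most $\lambda/a+2$, without splitting an inserted probe. Let $W_i$ be block number $c_i$. If it is empty, leave the loop.
> 3. Go to the start of $W_i$, by a shortest path in $H$ if $i=1$ and backwards along $W_{i-1}$ otherwise. Follow $W_i$.
> 4. Let $A_i$ be the set of far endpoints of the inserted probes in $W_i$ that have depth at least $d$ and are not in $A_0\cup\dots\cup A_{i-1}$.
>
> Finally, retrace all steps to the origin.

To obtain the split in line 2, put a move or probe in block $c$ when its starting time lies in $[(c-1)\lambda/a,\,c\lambda/a)$. The depth test in line 4 can be carried out because all nodes of depth less than $d$ will be closed. A node therefore has depth less than $d$ exactly when it lies in $H$ at distance less than $d$ from the origin.

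**Digging.** During a trip, an edge is *fresh* if it is not in $H$ and has not yet been crossed during this trip. A robot can tell which ports are fresh from $H$ and its own observations. It earns one unit of credit for each step along its route, and spends one unit for each fresh edge.

```
Trip(x_0, x_1, ..., x_r):          // x_0 is the origin
    credit <- 0
    for i = 1, ..., r:
        move to x_i; credit <- credit + 1
        Dig(x_i)
    follow the route backwards to the origin

Dig(v):
    while credit > 0 and v has a fresh edge:
        credit <- credit - 1
        cross that edge, arriving at some node u
        Dig(u)
        return to v along the same edge
```

On a route of length $r$, a trip crosses at most $r$ fresh edges. It therefore lasts at most $4r$ rounds and stays at depth at most $2r$.

### 2.1 Analysis of $\mathtt{PD}_\ell$ and proof of Theorem 1, part 1

The analysis rests on the following lemma, proved in Section 3.

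**Lemma 2.** *Let $H$ be a map, and run $\mathtt{Trip}$ independently on each of a nonempty finite family of walks in $H$ starting at the origin. Let $N$ be the set of edges outside $H$ crossed by at least one trip. From the reports of the trips, one can compute a connected subgraph $K\subseteq H\cup N$ such that:*

1. *$K$ contains the origin, and every node that was visited by a trip and is open in $H\cup N$;*
2. *every node of $K$ was visited by a trip;*
3. *$|K|\le2|N|$.*

Each edge is counted once in $N$, however many trips crossed it. The bound on $|K|$ does not depend on the number or length of the routes.

Let $\sigma_t$ be the number of segments selected in phase $t$, and put
$$\nu_t=\mathrm{vol}\{v:(t-1)\ell\le\delta(v)<(t+1)\ell\}.$$
Each node contributes to at most two of these volumes, so $\sum_t\nu_t\le4m$.

**Correctness.** We show that two invariants hold at the start of phase $t$:

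* **(I1)** Every node of depth less than $(t-1)\ell$ is closed.
* **(I2)** Every open node lies on a segment of $\mathcal S$.

Both hold for $t=1$. In Claims 1–3 we assume them for phase $t$ and deduce them for phase $t+1$. By (I2), all nodes of $A$ lie on $W$, as $\mathtt{Probe}$ requires.

**Claim 1.** *For each robot, $\sum_{i<\ell}\mathrm{vol}(A_i)\le\nu_t$. Moreover, $|W|\le6\sigma_tb$, the graph $J$ is connected, $|J|\le|W|+\nu_t$, and every route has length at most $3b$.*

*Proof.* A selected segment has length at most $b$ and meets $A$. Its nodes, and hence all nodes of $W$, are at distance less than $2b$ from the origin in $H$. Each selected segment thus contributes at most $6b$ to $|W|$.

Nodes of $A_0$ are open, so they have depth at least $d$ by (I1). Nodes of the later sets $A_i$ have depth at least $d$ by definition. A node of $A_i$ is joined to $A_0$ by $i$ probed edges, so its depth is less than $b+i$. The sets $A_i$ of one robot are disjoint, which gives the volume bound.

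For the same reasons, every probed edge is incident to a node counted in $\nu_t$, and both its endpoints are joined to $A_0$ by at most $\ell$ probed edges. Thus $J$ is connected and $|J|\le|W|+\nu_t$. Since $b+\ell\le 2b$, all nodes of $J$ are within distance $2b$ of the origin in the updated map. Routes therefore have length at most $2b+b$. ∎

**Claim 2.** *After probing, or at once if the phase is skipped, every node of depth less than $b$ is closed.*

*Proof.* Let $\delta(v)<b$, and suppose that $v$ is not closed at the start of the phase. On a shortest path of $G$ from the origin to $v$, let $v_0$ be the first node that is not closed. Let $v_0,v_1,\dots,v_j=v$ be the rest of the path. The part before $v_0$ lies in $H$, so $v_0$ is open and $\delta_H(v_0)<b$. Hence $v_0\in A$ and the phase is not skipped. By (I1), all of $v_0,\dots,v_j$ have depth at least $d$, so $j<\ell$.

Robots whose codes agree on the first $i$ digits compute the same $W_i$ and the same $A_0,\dots,A_i$. If $i<\ell$, they execute all blocks of the next plan between them. So if $x\in A_i$ for some robot and $i<\ell$, then every edge at $x$ is probed. Also, every neighbour of $x$ of depth at least $d$ belongs to $A_0\cup\dots\cup A_{i+1}$ for some robot.

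By induction, each $v_i$ belongs to $A_0\cup\dots\cup A_i$ for some robot. As $j<\ell$, all edges at $v$ are probed. ∎

**Claim 3.** *At the end of the phase, every open node lies on a segment of $\mathcal S$.*

*Proof.* Consider an open node that lies on no unselected segment. By (I2), it lies on a selected segment, or was discovered while probing, or was discovered while digging. In the first two cases it belongs to $J$, and hence to a route. In every case it was visited by a trip. It therefore belongs to $K$ by Lemma 2, and is covered by $\mathtt{Cut}(K,b)$. ∎

The algorithm stops only when $H$ has no open node. Since $G$ is connected, $H=G$ at that point, and all robots are at the origin.

**Termination.** By (I1), there are at most $\lfloor D/\ell\rfloor+1\le2D/\ell$ phases, each with at most two meetings. It follows that $b_t\le2D$ and
$$\sum_tb_t\le 4D^2/\ell.\tag{1}$$

**Time complexity.** We bound the duration of one phase, and then the total cost of the selected segments.

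**Claim 4.** *Phase $t$ lasts $O\big((\sigma_tb_t+\nu_t)/a+b_t\big)$ rounds.*

*Proof.* Fix a probing robot and let $S=\sum_{i\ge1}|W_i|$. We have
$$|W_i|\le\frac{|W_{i-1}|+2\,\mathrm{vol}(A_{i-1})}{a}+2.$$
Summing and using Claim 1 gives $S\le(|W|+S+2\nu_t)/a+2\ell$. Since $a\ge2$,
$$S\le\frac{2(|W|+2\nu_t)}{a}+4\ell.$$
The robot reaches $W_1$ within $2b$ rounds. It spends at most $2|W_i|$ rounds following $W_i$ and moving to the start of the next block. Including its return, it takes at most $4b+4S$ rounds.

For digging, there are at most $2|J|/b+1$ routes, and each trip lasts at most $12b$ rounds. This step thus takes at most $24|J|/k+24b$ rounds. We conclude using Claim 1, $a\le k$ and $\ell\le b$. ∎

**Claim 5.** $\sum_t\sigma_tb_t\le28m+32D^2/\ell$.

*Proof.* Let $\mu_t$ be the number of edges added to the map by the digging step of phase $t$, so that $\sum_t\mu_t\le m$. By Lemma 2, phase $t$ adds at most $4\mu_t/b_t+1$ segments to the stock. Their nodes were visited by trips on routes of length at most $3b_t$, so they have depth at most $6b_t$.

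Suppose that one of these segments is selected in phase $t'$. It then contains an open node, so (I1) gives $(t'-1)\ell\le6b_t$. Hence $b_{t'}\le7b_t$.

Each segment is selected at most once, and the initial segment is selected in phase 1. Therefore
$$\sum_t\sigma_tb_t\le b_1+\sum_t7b_t\Big(\frac{4\mu_t}{b_t}+1\Big)\le28m+8\sum_tb_t,$$
and (1) completes the proof. ∎

We now sum Claim 4 over all phases, using Claim 5, inequality (1) and $\sum_t\nu_t\le4m$. The runtime is $O(m/a+D^2/\ell)$. Since $a\ge k^{1/\ell}/2$, part 1 of Theorem 1 follows. ∎

### 2.2 Choosing $\ell$ and proof of Theorem 1, part 2

We run several algorithms side by side with doubling time limits. This is a standard device; see [5] for its use in tree exploration.

If $k<16$, a single depth-first search takes $2m\le32F(m,D,k)$ rounds. Otherwise, form the following disjoint teams:

* one robot runs depth-first search;
* $\lfloor k/2\rfloor$ robots run $\mathtt{PD}_1$;
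* for each integer $2\le\ell\le\frac12\log_2k$, a team of $\lfloor\sqrt k\rfloor$ robots runs $\mathtt{PD}_\ell$.

There are enough robots because $\log_2k\le\sqrt k$. For $\tau=1,2,4,\dots$, every team starts afresh and runs for $\tau$ rounds. The robots then use $\tau$ more rounds to retrace their steps to the origin, and stop if some team has finished. The total time is within a constant factor of the runtime of the fastest team.

Let $\ell^*$ attain the minimum defining $F$. If $\ell^*\le3$, the team running $\mathtt{PD}_1$ takes $O(F)$ rounds. If $\ell^*>\log_2k$, then $F\ge m/2$ and depth-first search takes $O(F)$ rounds. Otherwise, consider the team with $\ell=\lfloor\ell^*/2\rfloor$. We have $\ell\ge\ell^*/3$ and $\lfloor\sqrt k\rfloor^{1/\ell}\ge k^{1/\ell^*}/2$, so this team takes $O(F)$ rounds. ∎

## 3 Overlapping searches and proof of Lemma 2

A robot that has run out of credit has paid for every step of its route with a distinct new edge. Other robots may have paid with the same edges. In that case, however, their searches are connected to its own, and only part of its route needs to be kept.

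*Proof of Lemma 2.* Consider a trip with route $x_0,\dots,x_r$. For $i\ge1$, let $N_i$ be the set of edges crossed during the $i$-th top-level call $\mathtt{Dig}(x_i)$. Let $\gamma_i\ge0$ be the credit after that call, and set $\gamma_0=0$. The sets $N_i$ of one trip are pairwise disjoint subsets of $N$. Each forms a connected graph together with $x_i$, and
$$\gamma_i=\gamma_{i-1}+1-|N_i|.$$
Call the index $i$ *tight* if $\gamma_i=0$. For a tight index $i$ and any $j<i$, we have
$$|N_{j+1}|+\dots+|N_i|=\gamma_j+(i-j)\ge i-j.\tag{2}$$

If $i$ is not tight, the credit stayed positive throughout $\mathtt{Dig}(x_i)$. This call and all its recursive calls therefore ended because no fresh edge remained at their node. Hence all nodes visited during the call, including $x_i$, are closed in $H\cup N$.

Call the connected components of $(V,N)$ *clusters*; an isolated node is a cluster too. We build $K$ while maintaining three properties:

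* **(a)** $K$ is connected and contains the origin.
* **(b)** $K$ contains the whole cluster of each of its nodes, with all the edges of that cluster.
* **(c)** $K$ has at most as many edges in $H$ as in $N$.

Initially, $K$ is the cluster of the origin. Suppose that some trip has a tight index $i$ with $x_i\notin K$. Let $j<i$ be the largest index with $x_j\in K$, which exists because $x_0$ is the origin. Add to $K$ the part $x_j,\dots,x_i$ of the route, together with the clusters of $x_{j+1},\dots,x_i$.

Properties (a) and (b) are preserved. None of $x_{j+1},\dots,x_i$ was in $K$, so by (b) their clusters were disjoint from $K$. These clusters contain the pairwise disjoint sets $N_{j+1},\dots,N_i$. By (2), we have added at least $i-j$ edges of $N$. We have added at most $i-j$ edges of $H$, so (c) is preserved as well.

Repeat this operation until $x_i\in K$ for every tight index $i$ of every trip. By (b), $K$ then contains all nodes visited during the corresponding calls. All other visited nodes are closed, which proves item 1. Every node of $K$ lies on a route or is an endpoint of an edge of $N$, which proves item 2. Item 3 follows from (c). ∎

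## 4 A matching lower bound

**Theorem 3.** *Let $m\ge D\ge1$ and $k\ge1$. For every randomized exploration algorithm in the origin-only model, some tree with $m$ edges and depth $D$ requires at least $F(m,D,k)/288$ rounds in expectation. This holds even if $m$ and $D$ are known.*

Every exploration takes at least $\max\{m/k,D\}$ rounds, which settles the case $D=1$. Assume $D\ge2$. We give a random tree on which every deterministic algorithm is slow in expectation. The theorem then follows by fixing the random bits of the algorithm and averaging.

**The random tree.** Set
$$h=\lfloor D/2\rfloor,\qquad L=D-h,\qquad w=\lfloor(m-h)/L\rfloor\ge1.$$
A path of length $h$ leads from the origin to a node $u_0$. For $i\in[L]$, the node $u_{i-1}$ has $w$ children, behind ports $1,\dots,w$. The child behind port $\pi_i$ is $u_i$, and the other children are leaves. The ports $\pi_1,\dots,\pi_L$ are independent and uniform in $[w]$. The node $u_L$ is also a leaf. We attach $m-h-Lw$ further leaves to the origin.

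We call $u_0,\dots,u_L$ the *hubs*. Hub $u_i$ has identifier $(i,0)$, and any other child of $u_{i-1}$, behind port $j$, has identifier $(i,j)$. All remaining labels are fixed. The tree has $m$ edges and depth $D$, and
$$hL\ge D^2/6,\qquad Lw\ge m/4.\tag{3}$$

**Silent epochs.** The *history* at a given time is the list of all observations made by all robots so far. A division of the execution into consecutive *epochs* is *silent* if:

* whether an epoch ends at a given time is determined by the history at that time;
* during an epoch, the moves of each robot are determined by the history at the start of the epoch and by its own observations since then.

**Lemma 4.** *Run a deterministic exploration algorithm with silent epochs on the random tree. Let $T$ be the round in which $u_L$ is first reached, and let $Q$ be the number of epochs up to and including that round. For every integer $\ell\ge1$,*
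$$L\le3\ell\,\mathbb E[Q]+\frac{2e\,k^{1/\ell}}{w}\,\mathbb E[T].$$

*Proof.* Put $\theta=w/(2ek^{1/\ell})$, and end the last epoch at round $T$. Consider an epoch that starts before $u_L$ is reached. Let $u_i$ be the deepest hub reached so far, with $i=0$ if there is none. Condition on the history and on $\pi_1,\dots,\pi_{i+1}$. Changing $\pi_{i+2},\dots,\pi_L$ would not change this history, so these ports are still independent and uniform.

Fix a robot and an integer $j\ge1$ with $i+1+j\le L$. Suppose that the robot reaches $u_{i+1+j}$ during the epoch, within $j\theta$ rounds of its start. For $s\in[j]$, let $n_s$ be the number of distinct child ports it tries at $u_{i+s}$, up to and including $\pi_{i+s+1}$. Then $n_1+\dots+n_j\le j\theta$.

The tuple $(n_1,\dots,n_j)$ tells us which attempts lead to a hub. Since the epoch is silent, it lets us replay the robot's moves and recover $\pi_{i+2},\dots,\pi_{i+1+j}$. The number of tuples of $j$ positive integers with sum at most $j\theta$ is $\binom{\lfloor j\theta\rfloor}{j}\le(e\theta)^j$. The event we supposed thus has conditional probability at most $(e\theta/w)^j$. For $j\ge\ell$, the probability that it occurs for some robot is at most
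$$k\,(2k^{1/\ell})^{-j}\le2^{-j}.$$

Let $X$ be the largest $j$ for which the event occurs for some robot, with $X=0$ if there is none. Its conditional expectation is at most
$$\ell-1+\sum_{j\ge\ell}j2^{-j}\le\ell+1.$$

Suppose that the epoch lasts $\tau$ rounds and that the index of the deepest hub reached increases by $1+j$, with $j\ge1$. Either $\tau\le j\theta$, so that $j\le X$, or else $j<\tau/\theta$. In every case the index increases by at most $1+X+\tau/\theta$.

These increases sum to $L$, and the durations sum to $T$. Whether the $p$-th epoch takes place is determined by the history before it. Taking expectations gives $L\le(\ell+2)\mathbb E[Q]+\mathbb E[T]/\theta$, and $\ell+2\le3\ell$. ∎

*Proof of Theorem 3.* Divide time into epochs of $h$ rounds. We check that they are silent. A robot that is at depth greater than $h$ at some time in an epoch cannot reach the origin before that epoch ends. So any robot communicating at the origin has seen only nodes of depth at most $h$ since the epoch began. These observations do not depend on $\pi$. By induction on time, all messages exchanged during the epoch are determined by the history at its start, as required.

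Since $T\ge h$, we have $Q=\lceil T/h\rceil\le2T/h$. Dividing the inequality of Lemma 4 by $L$ and using (3), we get
$$1\le\Big(\frac{36\,\ell}{D^2}+\frac{8e\,k^{1/\ell}}{m}\Big)\mathbb E[T].$$
Consequently, for every integer $\ell\ge1$,
$$\mathbb E[T]\ge\frac1{72}\min\Big\{\frac{D^2}{\ell},\frac m{k^{1/\ell}}\Big\}.\tag{4}$$

Let $\ell$ be the largest integer in $[D]$ with $m/k^{1/\ell}\le D^2/\ell$. If there is none, then $F\le2m/k$. If $\ell=D$, then $F\le2D$. In both cases the bound $\max\{m/k,D\}$ suffices. Otherwise $F\le2D^2/\ell$, and (4) applied to $\ell+1$ gives
$$\mathbb E[T]\ge\frac{D^2}{72(\ell+1)}\ge\frac F{288}.\qquad∎$$

**Remark 4.1.** Take $k\ge2$, $D\ge k\log k$ and $m=kD$. A known tree with these parameters can be explored in $O(D)$ rounds [12], whereas Theorem 3 and Table 1 give a lower bound of $\Omega(kD)$. The competitive ratio in the origin-only model is therefore $\Theta(k)$, with or without randomness, and one robot running depth-first search attains it. In this model, the benefit of a team is visible through guarantees in the style of [2, 8], but not through the order of the competitive ratio.

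## 5 Extensions of Probe-and-Dig to alternative settings

### 5.1 A limited number of communications

Suppose now that robots communicate only in at most $q$ *conferences*. At a conference, they share all their knowledge, wherever they are. Conferences are called by a supervisor who sees the history. Marks are still forbidden. Our algorithm needs only conferences at which the whole team is at the origin.

**Proposition 5.** *Let $0\le q\le D$, and suppose that the robots know $D$. With at most $q$ conferences, a deterministic algorithm explores every graph with $m$ edges and radius $D$ in*
$$O\Big(\frac{m}{k^{(q+1)/(8D)}}+(q+1)D\Big)$$
*rounds. For all $m\ge D$, every randomized algorithm with at most $q$ conferences needs*
$$\Omega\Big(\frac{m}{k^{24(q+1)/D}}\Big)$$
*rounds in expectation on some tree with $m$ edges and depth $D$.*

*Proof.* If $q\ge4$, run $\mathtt{PD}_\ell$ with $\ell=\lceil4D/q\rceil\le D$. It holds at most $q$ meetings. Moreover, $D^2/\ell\le qD$ and $1/\ell\ge q/(5D)\ge(q+1)/(8D)$.

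If $q\le3$, run only the first probing step, with $\ell=D+1$. This needs no communication. Claims 1, 2 and 4 do not use the assumption $\ell\le D$. They show that the graph is explored in $O(m/k^{1/(D+1)}+D)$ rounds, and $1/(D+1)\ge(q+1)/(8D)$. In either case, use a single depth-first search if $k<2^\ell$.

For the lower bound, let $\ell=\lfloor D/(12(q+1))\rfloor$. If $\ell=0$, the bound $m/k$ suffices. Otherwise, use the random tree of Section 4. The conferences divide time into at most $q+1$ silent epochs, and $3\ell(q+1)\le D/4\le L/2$. Lemma 4 and (3) give
$$\mathbb E[T]\ge\frac{m}{16e\,k^{1/\ell}}.$$
Finally, $1/\ell\le24(q+1)/D$. ∎

In particular, a guarantee of the form $Cm/k+f(k,D)$ requires $q+1\ge D/48$ once $k$ is large enough in terms of $C$. For large teams, the $O(D)$ meetings of $\mathtt{PD}_1$ are thus order-optimal for a linear speed-up.

### 5.2 Adversarial robot break-downs

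We return to the origin-only model. As in [8, Section 4.2], an adversary now decides which robots may move in each round. It may block a robot forever, so we ask only that all edges be traversed.

**Proposition 6.** *For $k\ge2$, a deterministic variant of $\mathtt{PD}_1$, using the planner at the origin, has traversed all edges once the adversary has granted $O(m+kD^2\log k)$ moves in total.*

*Proof.* We divide each step into *jobs*, which start and end at the origin. For digging, a job is one trip. For probing with $\ell=1$, the planner knows the whole plan and splits it into blocks of length at most $b_t+2$. A job consists of reaching one block, following it and returning.

By Claim 1, each step of phase $t$ has $O(\sigma_t+\nu_t/b_t+1)$ jobs, each taking $O(b_t)$ moves. The outcome of a job does not depend on who performs it or when.

Robots at the origin are served one at a time. Each free robot receives, among the unreported jobs of the current step, one held by the fewest robots. The step ends when every job has been reported, and late reports are ignored. The maps and stocks are therefore the same as in $\mathtt{PD}_1$. Until the algorithm ends, every granted move is spent on a job.

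We count assignments by the balancing argument behind the urn game of [8, Section 3]. Consider a step with $M$ jobs, and the job first reported when $j$ jobs are outstanding. Whenever this job was assigned, at least $j$ jobs were outstanding, so it had at most $\lfloor(k-1)/j\rfloor$ holders. No holder releases it before its first report. It was thus assigned at most $1+\lfloor(k-1)/j\rfloor$ times. Summing over $j$, the step has at most $M+k(1+\log k)$ assignments.

By Claim 5 and (1), the total number of moves is
$$O\Big(\sum_t\big(\sigma_tb_t+\nu_t+b_t\,k\log k\big)\Big)=O(m+kD^2\log k).\qquad∎$$

## Appendix A: The three regimes of Table 1

Throughout, $k\ge2$ and $F=F(m,D,k)$.

**The range $m\le D^2/\log k$.** If $\ell\le\log k$, then $D^2/\ell\ge m$. If $\ell>\log k$, then $m/k^{1/\ell}\ge m/e$. Thus $F\ge m/e$. Taking $\ell=D$ gives $F\le m+D\le2m$.

**The range $m\ge kD^2$.** We always have $F\ge m/k$, and $\ell=1$ gives $F\le2m/k$.

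**The intermediate range.** Put $x=m\log k/D^2\ge1$ and $y=1+\log x$. With $z=(\log k)/\ell$,
$$\frac m{k^{1/\ell}}+\frac{D^2}\ell=\frac{D^2}{\log k}\,(xe^{-z}+z)\ge\frac{yD^2}{\log k}.$$
We also have $F\ge D$, which gives the lower estimate.

For the upper estimate, if $y\ge\log k$, then $\ell=1$ gives $F\le2D^2\le2yD^2/\log k$. Otherwise, take $\ell=\min\{D,\lfloor(\log k)/y\rfloor\}$. Then $k^{1/\ell}\ge x$, so $m/k^{1/\ell}\le D^2/\log k$, while $D^2/\ell\le D+2yD^2/\log k$. Hence $F=\Theta(D+yD^2/\log k)$.

Finally, if $m\ge k^\epsilon D^2$, then $y\ge\epsilon\log k$. Together with the range $m\ge kD^2$, this gives $F=\Theta(m/k+D^2)$, with constants depending on $\epsilon$.
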